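# The Exchange Rate between Training and Prediction Cost for Latent Structural Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramp loss training is consistent for latent structural prediction, provided that a nonconvex problem is solved. We determine what this guarantee costs when the features are accessed through inference, and we show that the cost can be moved between training and prediction. Suppose that each label has at most $A$ acceptable outputs, and that we wish to come within $\delta$ of the best margin loss at norm $B$. With $Q'$ inference calls per prediction, the least sufficient number $Q$ of training calls satisfies
$$\ln Q\cdot\ln Q'=\Theta\big(B^2\ln^2(A/\delta)\big).$$
This holds from polynomial $Q'$ up to the point where the two exponents meet. The lower bound is unconditional. The upper bound comes from a new method of learning candidate lists. For fixed $A$ and $\delta$ it also holds for total running time, up to a logarithmic factor in the exponent.

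## 1 Introduction

A speech recognizer, parser or translation system runs its decoder in two places. Training decodes each example many times under changing weights. Prediction may decode a new input once, or it may generate many candidates and rerank them [7]. Experiments in other domains indicate that work at prediction time can substitute for work in training [12]. We ask for the rate of this substitution when the goal is to match the best linear predictor on arbitrary data.

McAllester and Keshet [14] showed that latent structural ramp loss and probit loss reach this goal as the sample grows. Their learning rules require a global minimum of a nonconvex function. Without latent variables, hinge loss can be minimized with polynomially many inference calls [20], but convex surrogates can lose a factor proportional to the norm of the weight vector [1]. This leaves open how much inference is needed to obtain the benefit of ramp loss, and when that inference must be performed.

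We answer both questions up to constant factors in the exponent. Put $b=B\ln(A/\delta)$. A budget of $e^t$ calls per prediction makes $e^{\Theta(b^2/t)}$ training calls necessary and sufficient. The upper bound allows latent variables and any task loss with at most $A$ acceptable outputs per label. The lower bound allows adaptive search at prediction time and unlimited computation between calls.

The closest earlier work concerns binary classification. At fixed accuracy a good weight vector can be found in time $\exp(\tilde O(B^2))$ [2, 9], and the exponent is essentially optimal under the exponential time hypothesis [9]. Polynomial approximation gives a nonlinear predictor in time $\exp(\tilde O(B))$ [19, 3]. Lower bounds for kernel methods appear in [8]. These results do not trade training cost against prediction cost. They also do not face the main difficulty of the structured case, which is that a good output must be found among exponentially many before it can be scored.

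Our learner builds a list and then selects from it. This division is familiar from reranking and from the statistical theory of multiclass learning [4]. In particular, [6] learns a list by multiplicative weights, as one of our two training procedures does. The new ingredient is a tree of weight vectors trained through a betting process. The stake determines both the depth of the tree and the number of paths needed for a prediction.

Several tools are borrowed. We use testing by betting [18], one-bit Gaussian measurements [16], conditioning on random observations [17, 10], and the decomposition of regret over a game tree [22]. Our fast reranker builds on the approximation method of [19]. The lower bound is an oracle argument in the tradition of [15]. Its prediction half is related to lower bounds for weak nets in high dimension [13].

## 2 Formal Setting and Review

We follow the setting of [14]. An augmented label, or *output*, is an element of the finite set $\mathcal S=\mathcal Y\times\mathcal Z$, where $\mathcal Y$ contains the labels and $\mathcal Z$ the latent labels. The task loss is $L(y,s)\in[0,1]$. Examples $(x,y)$ are drawn IID from an arbitrary distribution. The features satisfy $\|\phi(x,s)\|\le1$ and lie in a Euclidean space whose dimension will not enter our bounds.

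The *acceptable* outputs for $y$ are
$$G(y)=\{s: L(y,s)<1\}.$$
We assume that the learner can list $G(y)$ and that $|G(y)|\le A\le|\mathcal S|$. For zero-one loss on $\mathcal Y$ we have $A=|\mathcal Z|$. The set $\mathcal Y$ may be exponentially larger.

Define the score gap of an output, the ramp loss and the margin loss by
$$\Delta_w(s)=\max_{s'}w^\top\phi(x,s')-w^\top\phi(x,s),$$
$$L_{\rm ramp}(w,x,y)=\max_s\big(L(y,s)-\Delta_w(s)\big),\qquad L_{\rm mar}(w,x,y)=\max_{s:\ \Delta_w(s)<1}L(y,s).$$
Omitting $(x,y)$ denotes an expectation, and $L(w)$ is the task loss of the highest scoring output. The definitions give
$$L(w)\le L_{\rm ramp}(w)\le L_{\rm mar}(w),\qquad L_{\rm mar}(w/\delta)\le L_{\rm ramp}(w)+\delta. \tag{1}$$
The last inequality is used in the proof of lemma 1 of [14].

Our benchmark is
$$L_B^*=\inf_{\|w\|\le B}L_{\rm mar}(w).$$
Scaling $w$ up cannot increase margin loss, so the infimum can be restricted to $\|w\|=B$. As $B$ grows, $L_B^*$ decreases to the best task loss of a linear predictor under pessimistic tie breaking. By (1), our lower bound also holds with ramp loss as the benchmark. So do our upper bounds, with $B$ replaced by $2B/\delta$.

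The learner accesses $\phi$ in two ways.

- A *feature call* returns $\phi(x,s)$ for a given $x$ and $s$.
- An *inference call* returns a highest scoring output, with its features, for a given $x$ and $w$. A request for the $j$ best outputs counts as $j$ calls. The rule for breaking ties is part of the instance.

The loss is constant outside $G(y)$. Loss-augmented inference of either sign, and maximization over $G(y)$, can therefore be simulated with $2A+1$ calls. Such factors will affect only our constants.

The *training budget* $Q$ limits the total number of examples and calls in training. The *prediction budget* $Q'\ge1$ limits the number of calls made after a test input arrives. A learner is *$\delta$-accurate* if its expected task loss is at most $L_B^*+\delta$. Running time counts calls, random draws, and elementary operations on real numbers and feature-space vectors.

Throughout, $B\ge1$, $|\mathcal S|\ge2$, $0<\delta\le1/4$, and
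$$R=A/\delta,\qquad \lambda=\ln R,\qquad b=B\lambda,\qquad \Gamma=B\ln(|\mathcal S|/\delta).$$
The letters $c$ and $C$ denote positive universal constants. For upper bounds it suffices to prove excess loss $C\delta$ and then rescale $\delta$.

We use three standard facts [5, 21]. In the first two, the gains may be chosen adaptively.

- **(F1)** With $N$ experts and $n$ rounds of gains in $[0,1]$, exponential weights has regret at most $\sqrt{(n/2)\ln N}$.
- **(F2)** For $n$ linear gains on $[-1,1]$ with slopes of magnitude at most $M$, projected gradient ascent from $0$ with step $1/(M\sqrt n)$ has regret at most $M\sqrt n$.
- **(F3)** Consider $n$ IID concave functions on the simplex in $\mathbb R^N$, with supergradient entries of magnitude at most $M$. The average iterate of exponentiated gradient ascent maximizes their expectation to within $M\sqrt{2\ln N/n}$, in expectation.

## 3 A Lower Bound on Inference Calls

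We begin with the shorter half of the result.

**Theorem 1** (Necessity). *Suppose that a learner with budgets $Q$ and $Q'$ is $\delta$-accurate on all instances with zero-one loss, $|\mathcal Z|=A$ and $\ln|\mathcal S|\le B^2\lambda$. Then*
$$\ln\big(R(Q+Q')\big)\cdot\ln(RQ')\ \ge\ c\,b^2.$$

*Proof.* Write $X$ and $X'$ for the two logarithms. Both are at least $\lambda\ge\ln4$. Set
$$k=\lceil32X\rceil,\qquad k'=\lceil32X'\rceil,\qquad d=2\lceil4kk'/\lambda\rceil,\qquad \eta=kk'/d.$$
Then $\lambda/9\le\eta\le\lambda/8$ and $\eta\le k,k'\le d/256$. We show that
$$B<B_0:=32\sqrt{2kk'}/\eta.$$
This gives $b\le C\sqrt{XX'}$, as required. Assume for a contradiction that $B\ge B_0$.

*The null instance.* Write a weight vector as $w=(\sqrt k\,a,v)\in\mathbb R\times\mathbb R^d$, and let $v(I)=\sum_{j\in I}v_j$. We specify features through their scores. There are two families of *decoys*:
$$-2v(I)\quad\text{for }|I|\le k',\qquad\qquad \eta\Big(\frac a4-\frac{v(H)}k\Big)\quad\text{for }|H|=d/2.$$
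Let $N=\lceil e^{k/8}\rceil$, so that $N\ge Q+Q'$. Each decoy is carried by $N$ labels, for every input and every latent value. There are also $N$ *spare* labels with score zero.

The input is uniform on $\{1,\dots,N\}$. Independently for each input $x$, choose its true label $y_x$ uniformly among the spare labels. For each $z$, choose an independent uniform set $J_{x,z}\subset\{1,\dots,d\}$ of size $k'$. On input $x$, change the score of $(y_x,z)$ to
$$\eta a/16-v(J_{x,z}).$$
Break ties by a fixed order. This order starts with the decoy $I=\emptyset$, keeps the copies of each decoy together, and ends with the spare labels.

Since $\eta\le\min(k,k')$, every feature has norm at most $2\sqrt{k'}$. We divide all features by this number. Also $|\mathcal S|\le AN2^{d+2}$ and $d=B_0^2\eta/2048$, so $\ln|\mathcal S|\le2d\le B^2\lambda$.

*The planted instance.* Choose an independent uniform set $U$ of $k$ coordinates. *Erase* each decoy $H$ with $|H\cap U|<k/4$ by setting its feature to zero.

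Take $a=1$ and let $v$ be the indicator of $U$. This weight vector has norm $\sqrt{2k}$ and gives every wrong output a nonpositive score. If some $J_{x,z}$ avoids $U$, a correct output has normalized score $\eta/(32\sqrt{k'})$. After scaling to norm $B_0$, the margin loss on that example is zero.

A given $J_{x,z}$ avoids $U$ with probability
$$p\ge(1-2k/d)^{k'}\ge e^{-4\eta}\ge\sqrt{\delta/A}.$$
Hence some $J_{x,z}$ avoids $U$ with probability
$$1-(1-p)^A\ge\frac{Ap}{1+Ap}\ge\frac{\sqrt\delta}{1+\sqrt\delta}\ge\frac{4\delta}3.$$
On average over planted instances, a $\delta$-accurate learner must therefore be correct with probability at least $\delta/3$.

*The erasures are hard to detect.* Hoeffding's inequality for sampling without replacement [11] shows that a fixed decoy is erased with probability at most $e^{-k/8}$. Each request in the null instance reveals copies of at most one decoy, since each decoy has at least $N$ copies. If that decoy is not erased, the planted instance gives the same answer. Indeed, an erased decoy ranks behind the zero decoy $I=\emptyset$.

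The run on the null instance is independent of $U$. The null and planted runs thus differ with probability at most $(Q+Q')e^{-k/8}$.

*The true label is hard to find.* Fix $w$, and let $H$ consist of the $d/2$ smallest coordinates of $v$. Suppose that the score $\eta a/16-v(J)$ exceeds that of every decoy in the null instance. Comparison with $I=\{j\in J:v_j<0\}$ gives
$$\sum_{j\in J}|v_j|<\eta a/16. \tag{2}$$
Thus $a>0$ and the score is less than $\eta a/8$. Comparison with the decoy $H$ now gives $v(H)>ka/8$. Every coordinate outside $H$ therefore exceeds $ka/(4d)=\eta a/(4k')$. By (2), $|J\setminus H|<k'/4$. For uniform $J$ this has probability at most $e^{-k'/8}$.

The test input $x$ occurred in a training example or call with probability at most $Q/N$. If it did not, compare the null run with a run in which $y_x$ retains the zero features of a spare label. The latter run is independent of $y_x$ and the sets $J_{x,z}$. It names $y_x$, in a feature call or as its answer, with probability at most $(Q'+1)/N$. Otherwise the runs can differ only when an inference call ranks some $(y_x,z)$ above every decoy. This has probability at most $AQ'e^{-k'/8}$.

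Altogether, the learner is correct on the planted instance with probability at most
$$3(Q+Q')e^{-k/8}+AQ'e^{-k'/8}\le3\delta e^{-3X}+\delta e^{-3X'}\le\delta/16.$$
This is less than $\delta/3$, a contradiction. $\square$

## 4 A Matching Upper Bound

Our main theorem attains the bound of theorem 1 along the whole curve.

**Theorem 2** (Sufficiency). *For every $1\le t\le b$ there is a learner that is $\delta$-accurate on all instances, uses at most $(\Gamma/\delta)^C$ examples, and has budgets*
$$Q\le\Gamma^Ce^{Cb^2/t},\qquad Q'\le(BR)^Ce^t.$$

We derive theorem 2 from a statement about candidate lists.

**Theorem 3** (Learning a list). *For every $1\le t\le b$ one can train a randomized list generator $\Lambda$ that makes at most $(BR)^Ce^t$ calls per input and has the following property. For every $w^*$ of norm $B$,*
$$P\Big[L_{\rm mar}(w^*,x,y)<1\ \text{ and }\ \Delta_{w^*}(s)\ge\tfrac12\text{ for all }s\in\Lambda(x)\Big]\le11\delta. \tag{3}$$
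*The probability is over training, a fresh example, and the list. Training can be done in either of two ways:*

*(a) with the numbers of examples and training calls in theorem 2;*

*(b) in total time $\Gamma^{Cb^2/t}$, after which a list takes time $(BR)^Ce^t$.*

**Reduction to sign vectors.** Put $u=w^*/B$ and $\gamma=1/(4B)$. The learner draws standard Gaussian vectors $\epsilon_1,\dots,\epsilon_d$ and defines
$$\psi_j(x,s)=\sqrt{\pi/2}\ \epsilon_j^\top\phi(x,s),\qquad \langle v,\psi\rangle=\frac1d\sum_jv_j\psi_j.$$
Maximizing $\langle v,\psi(x,s)\rangle$ over $s$ takes one inference call, with weight vector $\sum_jv_j\epsilon_j$.

For the analysis let $v_j^*=\operatorname{sign}(\epsilon_j^\top u)$. Then $\mathbb E[v_j^*\psi_j]=u^\top\phi$ and $\mathbb E[\psi_j^2]\le\pi/2$. Call $x$ *regular* if, for all $s$,
$$\langle\psi(x,s),\psi(x,s)\rangle\le4,\qquad \big|\langle v^*,\psi(x,s)\rangle-u^\top\phi(x,s)\big|\le\gamma/2. \tag{4}$$
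By the sub-Gaussian and chi-squared tail bounds, a given $x$ is irregular with probability at most $3|\mathcal S|e^{-cd/B^2}$.

Both training procedures use at most $d^{O(b^2)}$ examples, and $b\le\Gamma$. For $d=\lceil C\Gamma^5\rceil$, all these examples and the fresh example are therefore regular with probability at least $1-\delta$. In the analysis we condition on the $\epsilon_j$ and replace $\psi(x,\cdot)$ by zero on irregular inputs. This changes the run with overall probability at most $\delta$, and it makes the first inequality in (4) hold everywhere.

**The tree.** Set
$$m=\lceil2^{14}b^2/t\rceil,\qquad \beta=\frac{R^{1/m}-1}{\gamma},\qquad h=\frac{e^{-t}}{AR^2}.$$
Since $m\ge\lambda$ we have $\beta\le8b/m$. Hence
$$(1+\beta\gamma)^m=R,\qquad \beta\le1/8,\qquad 256\beta^2m\le t. \tag{5}$$

Consider the tree of depth $m$ in which each internal node has one child for each pair $(j,\xi)\in\{1,\dots,d\}\times\{\pm1\}$. A *policy* $\pi$ assigns a vector $v_\sigma\in[-1,1]^d$ to each internal node $\sigma$. It defines a random path from the root. At $\sigma$, choose $j$ uniformly and then choose a sign $\xi$ with mean $v_{\sigma,j}$. Write $P_\pi$ for the law of this path. For $v\in\{\pm1\}^d$, write $P_v$ for the law under the policy that places $v$ at every node.

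On input $x$, node $\sigma$ decodes the output
$$s_\sigma=\operatorname*{argmax}_s\,\langle v_\sigma,\psi(x,s)\rangle.$$
The list $\Lambda(x)$ consists of the outputs decoded along $\lceil\lambda/h\rceil$ independent paths from $P_\pi$. This takes at most $(BR)^Ce^t$ calls.

Fix an example $(x,y)$. We use the following terms.

- An output is *rare* if it belongs to $G(y)$ and appears on a $P_\pi$-path with probability less than $h$.
- Output $s$ *beats* $s'$ under $v$ if $\langle v,\psi(x,s)-\psi(x,s')\rangle\ge\gamma$.
- The policy *misses* $v$ if some $s\in G(y)$ beats, under $v$, every output that is not rare.

It is enough to train a policy that misses $v^*$ with probability at most $9\delta$. To see this, suppose that $x$ is regular, that $L_{\rm mar}(w^*,x,y)<1$, and that $v^*$ is not missed. The top output under $w^*$ lies in $G(y)$, so it fails to beat some output $s'$ that is not rare. By (4), $\Delta_{w^*}(s')<2\gamma B=1/2$. It follows that $s'\in G(y)$. Since $s'$ is not rare, the list omits it with probability at most $e^{-\lambda}\le\delta$. Adding the probability of an irregular input gives (3).

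The next lemma turns a miss into a nonnegative reward. The reward has small expectation under the current policy and large expectation under any missed vector. Nonnegativity is what prevents outliers from cancelling this progress.

**Lemma 1.** *Fix a policy $\pi$ and an example. Let $\mathcal E\subseteq G(y)$, and suppose that each member of $\mathcal E$ appears on a $P_\pi$-path with probability at most $4h$. Say that $v\in\{\pm1\}^d$ passes if there is an $s\in G(y)$ that, with $P_v$-probability at least $1-h$, beats under $v$ all outputs on the path that are outside $\mathcal E$. There is an explicit function $W$ on paths with $0\le W\le(2\sqrt d)^m$ such that*
$$\mathbb E_\pi[W]\le3,\qquad \mathbb E_v[W]\ge\frac1{2\delta}\quad\text{for every passing }v.$$

*Proof.* Fix $s\in G(y)$. We assign a multiplier to each edge leaving each node $\sigma$. If $s_\sigma\in\mathcal E$, the multiplier is $1+\beta\gamma$. Otherwise put $g=\psi(x,s)-\psi(x,s_\sigma)$ and use
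$$\tau_\sigma(j,\xi)=1+\beta\Big(\xi g_j+|g_j|-\frac1d\sum_i|g_i|\Big).$$
Since $\langle g,g\rangle\le16$, all multipliers lie in $[1/2,2\sqrt d]$. If the step is generated from any $v'\in[-1,1]^d$, then
$$\mathbb E[\tau_\sigma]=1+\beta\langle v',g\rangle,\qquad \operatorname{Var}(\tau_\sigma)\le64\beta^2. \tag{6}$$
Let $W_s$ be the product of the multipliers along the path. Let $W_s^0$ be the product over only those nodes with $s_\sigma\notin\mathcal E$.

First consider $P_\pi$. The choice of $s_\sigma$ gives $\langle v_\sigma,g\rangle\le0$. By (5) and (6),
$$\mathbb E_\pi[W_s^0]\le1,\qquad \mathbb E_\pi[(W_s^0)^2]\le e^t.$$
We always have $W_s\le RW_s^0$. Moreover $W_s=W_s^0$ unless a member of $\mathcal E$ appears, which has probability at most $4Ah$. By Cauchy–Schwarz,
$$\mathbb E_\pi[W_s]\le1+R\sqrt{4Ahe^t}=3.$$

Now suppose that $v$ passes with witness $s$. Divide each multiplier by its conditional mean under $P_v$, and let $\bar W_s$ be the resulting product. These means are at least $1/2$, so
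$$\mathbb E_v[\bar W_s]=1,\qquad \mathbb E_v[\bar W_s^2]\le(1+256\beta^2)^m\le e^t.$$
With $P_v$-probability at least $1-h$, every conditional mean along the path is at least $1+\beta\gamma$. On this event $W_s\ge R\bar W_s$. Cauchy–Schwarz gives
$$\mathbb E_v[W_s]\ge R\big(1-\sqrt{he^t}\big)\ge R/2.$$
The function $W=A^{-1}\sum_{s\in G(y)}W_s$ has the required properties. $\square$

**Proof of theorem 3(a).** Run exponential weights on $\{\pm1\}^d$ for $n=\lceil d/\delta^2\rceil$ examples. Given the current distribution $\mu$, use the policy
$$v_\sigma=\mathbb E_\mu\big[v\mid v_j=\xi\text{ for every step }(j,\xi)\text{ leading to }\sigma\big].$$
Set $v_\sigma=0$ if the condition is impossible. The chain rule gives
$$P_\pi=\sum_v\mu(v)P_v. \tag{7}$$

For each example, obtain the features of $G(y)$. Draw two independent batches, each containing
$$n'=\lceil h^{-2}(d+\ln(4R))\rceil$$
uniform index sequences $(j_1,\dots,j_m)$. For each sequence, decode at the nodes reached by all choices of signs. This takes fewer than $2^m$ calls per sequence. The total number of calls is at most $\Gamma^Ce^{Cb^2/t}$, because $\lambda,t\le b\le b^2/t$.

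Given an index sequence, we can compute the conditional probability that an output appears on a $P_\pi$-path. Average these probabilities over the first batch. Let $\mathcal E$ consist of the members of $G(y)$ whose estimate is less than $2h$. Except with probability $2Ae^{-2n'h^2}\le\delta/2$, this set contains all rare outputs and satisfies the hypothesis of lemma 1.

For every $v$, the second batch supplies $n'$ independent paths from $P_v$. Give $v$ gain one if some $s\in G(y)$ beats, under $v$, every output outside $\mathcal E$ on these paths. Otherwise give it gain zero. Except with probability $2^dAe^{-n'h}\le\delta/2$, every vector with gain one passes.

Suppose that neither exception occurs. Then every missed vector has gain one. By (7) and lemma 1, the vectors with gain one have $\mu$-measure at most $6\delta$. Including the exceptions, the expected gain of the algorithm is at most $7\delta$ per round.

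By (F1), the expected average gain of $v^*$ is at most $8\delta$. The expected fraction of rounds in which $v^*$ is missed is therefore at most $9\delta$. Return the policy from a uniformly chosen round. Each round's policy is independent of that round's example, so the returned policy misses $v^*$ on a fresh example with probability at most $9\delta$. $\square$

**Proof of theorem 3(b).** Store the entire policy, starting from $v_\sigma=0$. For each example, decode at every node and take $\mathcal E$ to be the set of rare outputs. Compute $W$ from lemma 1. By backward induction, compute the expected value $V(\sigma)$ of $W$ when the path is continued from $\sigma$ under $\pi$. Put
$$\partial_{\sigma,j}=\tfrac12\big(V(\sigma,(j,1))-V(\sigma,(j,-1))\big).$$
Telescoping $V$ along a $P_{v^*}$-path gives
$$\mathbb E_{v^*}[W]-\mathbb E_\pi[W]=\sum_\sigma\sum_j\frac{P_{v^*}(\text{reach }\sigma)}d\,(v_j^*-v_{\sigma,j})\,\partial_{\sigma,j}. \tag{8}$$
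The weights in (8) are nonnegative, sum to $m$, and are the same in every round.

Update each $v_{\sigma,j}$ by (F2) with slope $\partial_{\sigma,j}$. The sum of (8) over $n$ rounds is then at most $m(2\sqrt d)^m\sqrt n$. For $n=m^2(4d)^m$ this equals $n$. A missed vector passes, and $W\ge0$ in every round, so lemma 1 gives
$$\frac{\#\{\text{rounds in which }v^*\text{ is missed}\}}{2\delta}\le3n+n.$$
The policy from a uniformly chosen round thus has miss probability at most $8\delta$. The total time is $d^{O(m)}=\Gamma^{O(b^2/t)}$. We store the weight vector $\sum_jv_{\sigma,j}\epsilon_j$ at each node, so each step of list generation takes constant time. $\square$

**Proof of theorem 2.** Train $\Lambda$ by theorem 3(a). Each $v\in\{\pm1\}^d$ defines a reranker, which selects a listed output maximizing $\langle v,\psi\rangle$. Draw $\lceil d/\delta^2\rceil$ new examples with their lists, and choose the reranker of least empirical task loss. By Hoeffding's bound for a finite class, its expected loss exceeds that of $v^*$ by at most $\delta$.

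Suppose that $x$ is regular and that its list contains an output with gap less than $1/2$. By (4), the output selected by $v^*$ has gap less than $3/4$. Its loss is therefore at most $L_{\rm mar}(w^*,x,y)$. The same bound is trivial when the margin loss is one. By (3), the learner has expected loss at most $L_{\rm mar}(w^*)+13\delta$. Taking the infimum over $w^*$ completes the proof. $\square$

## 5 A Bound on Running Time

Theorem 3(b) controls all the computation needed for the list. The reranker just used, however, searches over all sign vectors. We now replace that search by a concave maximization whose cost obeys the same trade-off.

**Theorem 4** (Running time). *Fix $A$ and $\delta$. There is a constant $C'=C'(A,\delta)$ such that, for every $1\le t\le B$, some $\delta$-accurate learner has training time $\Gamma^{C'B^2/t}$ and prediction time $(Be^t)^{C'}$.*

*Proof.* Implied constants in this proof may depend on $A$ and $\delta$. Train $\Lambda$ by theorem 3(b), and retain the notation $u=w^*/B$ and $\gamma=1/(4B)$. Put
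$$r=\lceil A/\delta\rceil,\qquad \gamma'=\delta\gamma/A^2,\qquad D=\lceil\pi r/(\delta\gamma')\rceil=O(B).$$

*Isolating a winner.* Give the listed outputs independent offsets $\zeta_s$, uniform on $[0,\gamma]$. Let $s^\dagger$ maximize $u^\top\phi(x,s)+\zeta_s$ over the list.

Suppose that $L_{\rm mar}(w^*,x,y)<1$ and that the list contains an output with gap less than $1/2$. Any listed output whose perturbed score is within $\gamma'$ of the maximum has gap less than one, and so belongs to $G(y)$. Two listed members of $G(y)$ have perturbed scores within $\gamma'$ of each other with probability at most $A^2\gamma'/\gamma=\delta$. By (3), the following therefore holds except with probability $12\delta$:

> Either the margin loss is one, or $s^\dagger$ leads all other listed outputs by at least $\gamma'$ and $L(y,s^\dagger)\le L_{\rm mar}(w^*,x,y)$.

*Small tournaments.* The Fejér kernel
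$$K_D(\alpha)=\frac1{2\pi D}\,\frac{\sin^2(D\alpha/2)}{\sin^2(\alpha/2)}$$
is an even probability density on the circle. It is at most $\pi/(2D\alpha^2)$ for $0<|\alpha|\le\pi$. Hence $q(\alpha)=\int_{\alpha-\pi}^{\alpha}K_D$ is a trigonometric polynomial of degree less than $D$ with
$$0\le q\le1,\qquad q(\alpha)+q(-\alpha)=1,\qquad q\ge1-\delta/r\ \text{ on }[\gamma',\pi-\gamma'].$$
For $s\in I\subseteq\Lambda(x)$ with $|I|\le r$, define
$$P_{s,I}(w)=\prod_{s'\in I\setminus\{s\}}q\big(w^\top(\phi(x,s)-\phi(x,s'))+\zeta_s-\zeta_{s'}\big).$$
This is the probability that $s$ wins all its matches in a tournament with independent outcomes. Thus $\sum_{s\in I}P_{s,I}\le1$. Share the remaining probability equally by setting
$$F_{s,I}=P_{s,I}+\frac1{|I|}\Big(1-\sum_{s'\in I}P_{s',I}\Big).$$

Define the ideal scores and the ideal objective by
$$a_*(s)=\min_{I\ni s}F_{s,I}(u),\qquad \Phi_*=\sum_{s\in\Lambda(x)}(1-L(y,s))\,a_*(s).$$
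All ideal scores are nonnegative. Perturbed scores differ by at most $2+\gamma\le\pi-\gamma'$, so $a_*(s^\dagger)\ge1-\delta$ whenever $s^\dagger$ leads by $\gamma'$. Consequently
$$\mathbb E[\Phi_*]\ge1-L_{\rm mar}(w^*)-13\delta. \tag{9}$$

*Undoing Gaussian noise.* Expand $F_{s,I}(w)=\sum_\omega c_\omega e^{iw^\top\omega}$. There are $O(D^r)$ terms, with $\|\omega\|\le2rD$ and $\sum|c_\omega|\le3(2D)^r$. Set $\nu^2=t/(2r^2D^2)$ and
$$f_{s,I}(\theta)=\sum_\omega c_\omega\,e^{\nu^2\|\omega\|^2/2}\,e^{i\theta^\top\omega}.$$
The map from $F$ to $f$ is linear, fixes constants, and preserves real values. Thus
$$\mathbb E_\epsilon[f_{s,I}(u+\nu\epsilon)]=F_{s,I}(u),\qquad \sum_{s\in I}f_{s,I}=1,\qquad |f_{s,I}|\le M:=3(2D)^re^t. \tag{10}$$
Let $K=(Be^t)^{O(1)}$ bound the number of pairs $(s,I)$. Draw
$$N=\big\lceil(2KM/\delta)^2e^{1/\nu^2}\big\rceil$$
independent centered Gaussian vectors $\theta_1,\dots,\theta_N$ with variance $\nu^2$ in each coordinate. For a probability vector $p\in\mathbb R^N$, define
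$$a_p(s)=\min_{I\ni s}\sum_jp_jf_{s,I}(\theta_j),\qquad \Phi(p)=\sum_{s\in\Lambda(x)}(1-L(y,s))\,a_p(s).$$
The function $\Phi$ is concave, with supergradient entries of magnitude at most $AM$.

To exhibit a good $p$, let $p_j^*$ be proportional to the likelihood ratio
$$\rho_j=\exp\big((u^\top\theta_j-\tfrac12)/\nu^2\big).$$
We have $\mathbb E[\rho_j]=1$ and $\mathbb E[\rho_j^2]=e^{1/\nu^2}$. By (10), $N^{-1}\sum_j\rho_jf_{s,I}(\theta_j)$ is an unbiased estimate of $F_{s,I}(u)$. Normalizing the weights changes this estimate by at most $M|1-N^{-1}\sum_j\rho_j|$. Therefore
$$\mathbb E\Big|\sum_jp_j^*f_{s,I}(\theta_j)-F_{s,I}(u)\Big|\le2M\sqrt{e^{1/\nu^2}/N}\le\delta/K.$$
Summing over pairs gives $\mathbb E|\Phi(p^*)-\Phi_*|\le\delta$.

*Training and prediction.* Apply (F3) to $\lceil2(AM/\delta)^2\ln N\rceil$ new examples, each with its own list and offsets. This maximizes the expected objective to within $\delta$. Replace the resulting vector by the empirical distribution $p$ of $\lceil(KM/\delta)^2\rceil$ draws from it. Each of the $K$ averages changes by at most $\delta/K$ in expectation. By (9),
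$$\mathbb E[\Phi(p)]\ge1-L_{\rm mar}(w^*)-16\delta.$$

By (10), the scores $a_p(s)$ of any $r$ or fewer outputs sum to at most one. Keep the outputs with positive score, or the $r$ best of these if there are more. Predict each kept output with probability $a_p(s)$, and assign the remaining probability arbitrarily.

Every output that was not kept has score at most $1/r$, and at most $A$ outputs contribute to $\Phi(p)$. The conditional expected loss is therefore at most $1-\Phi(p)+A/r$. The overall expected loss is at most $L_{\rm mar}(w^*)+17\delta$.

Finally, $\ln(KM)=O(t+\ln B)$ and $\ln N=O(B^2/t)$. Training the reranker takes time $e^{O(B^2/t)}$. Prediction uses only the support of $p$ and takes time $(Be^t)^{O(1)}$. $\square$

## 6 A Comparison of Training and Prediction Costs

Theorems 1 and 2 determine the training budget as a function of the prediction budget.

**Corollary 1.** *Consider instances with $\ln|\mathcal S|\le B^2\lambda$, and suppose that $C\ln(BR)\le\ln Q'\le cb$. The least training budget of a learner that is $\delta$-accurate on these instances satisfies*
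$$\ln Q=\Theta\left(\frac{B^2\ln^2(A/\delta)}{\ln Q'}\right).$$

*Proof.* For the upper bound, use theorem 2 with $t=\frac12\ln Q'$ and note that $\ln\Gamma=O(b)$. For the lower bound, $\ln(RQ')\le2\ln Q'$, so theorem 1 gives $\ln(R(Q+Q'))=\Omega(b^2/\ln Q')$. When the constant $c$ in the statement is small enough, $\ln R$ and $\ln Q'$ account for only a small fraction of this quantity. The rest must come from $\ln Q$. $\square$

For fixed $A$ and $\delta$ and any $0<\kappa<1$, a prediction budget of $\exp(B^\kappa)$ thus corresponds to a training budget of $\exp(\Theta(B^{2-\kappa}))$. Theorem 4 attains the same exponents in running time, up to constants and a factor $\ln\Gamma$ in training.

A trained weight vector uses one call per prediction, and so does the stochastic probit predictor of [14]. By theorem 1, either kind of predictor needs
$$Q+1\ge(A/\delta)^{cB^2-1}$$
to be $\delta$-accurate. By (1), this applies to every algorithm that minimizes expected ramp loss to within $\delta$ over the ball of radius $B$. Dividing the work evenly between training and prediction reduces the cost to $(A/\delta)^{\Theta(B)}$.

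The calls made by our predictor can all be issued in parallel, while theorem 1 permits adaptive calls. Sequential search at prediction time therefore improves the worst-case exponent by at most a constant factor.

## 7 Discussion and Open Problems

We have determined how many inference calls are needed to match the best large-margin latent structural predictor, and how those calls can be divided between training and prediction. The constants are large, and we make no claim that the algorithms are practical as stated.

The bounds are informative when $A$ is much smaller than $|\mathcal S|$. For losses that give partial credit to nearly every output, they offer nothing over enumeration. Theorem 1 shows that the dependence on $A$ cannot be improved in general. It remains to identify conditions on the features under which losses such as word error rate behave better.

The sharp dependence on $A$ and $\delta$ holds for inference calls. It also holds, apart from the factor $\ln\Gamma$, for the time needed to learn a list. We have not proved it for the time needed to rerank, and we do not know whether the factor $\ln\Gamma$ can be removed.

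Finally, the lower bound treats inference as a black box. Whether the same exchange rate governs an explicitly given lattice or grammar is open.

## References

[1] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

[2] S. Ben-David and H. U. Simon. Efficient learning of linear perceptrons. In *NIPS*, 2000.

[3] A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: Time-accuracy tradeoffs. In *NIPS*, 2012.

[4] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.

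[7] M. Collins and T. Koo. Discriminative reranking for natural language parsing. *Computational Linguistics*, 31, 2005.

[8] A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

[9] I. Diakonikolas, D. M. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. In *NeurIPS*, 2019.

[10] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[12] A. L. Jones. Scaling scaling laws with board games. arXiv:2104.03113, 2021.

[13] J. Matoušek. A lower bound for weak ε-nets in high dimension. *Discrete & Computational Geometry*, 28, 2002.

[14] D. McAllester and J. Keshet. Generalization bounds and consistency for latent structural probit and ramp loss. In *NIPS*, 2011.

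[15] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory*, 59, 2013.

[17] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[18] G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

[19] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40, 2011.

[20] I. Tsochantaridis, T. Hofmann, T. Joachims, and Y. Altun. Support vector machine learning for interdependent and structured output spaces. In *ICML*, 2004.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

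[22] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. In *NIPS*, 2007.
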